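# Stochastic Intervention: A Sharp Threshold for Estimating the Optimal Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the optimal value of an entropy-penalized product intervention on $K$ binary factors. The data are $n$ independent, uniformly randomized units with binary outcomes. The mean outcome is unrestricted and the penalty $\lambda>0$ is fixed. If $K\to\infty$ with $n=o(K)$ and $\log n/\log K\to1$, the minimax absolute error converges to
$$\frac12\max_{t\ge0}\Big\{d_{TV}(|Z+t|,|Z|)-\frac{\lambda t^2}{2}\Big\},\qquad Z\sim\mathcal N(0,1).$$
This limit vanishes exactly when $\lambda\ge\sqrt{2/(\pi e)}$. For such penalties, uniformly consistent estimation is possible if and only if $K\le n^{1+o(1)}$. For smaller penalties it requires $n\ge(1/2-o(1))K$.

## 1 Problem set-up

Consider the factorial experiment of Chaudhuri [Cha26], in which unit $i\in[n]$ receives a treatment vector $\boldsymbol T_i\in\{0,1\}^K$. Write $X_i=2\boldsymbol T_i-1$. The pairs $(X_i,Y_i)$ are i.i.d. and satisfy two conditions.

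- *Uniform randomization:* $X_i$ is uniform on $\{\pm1\}^K$.
- *Binary outcomes:* given $X_i=x$, we have $Y_i\sim\mathrm{Ber}(c(x))$. The expected potential outcome $c:\{\pm1\}^K\to[0,1]$ is arbitrary.

The intervention $\theta$ switches on factor $k$ with probability $\theta_k$, independently over $k$. The criterion is $Q(\theta)=\mathbb E_\theta[c(X)]+\lambda f(\theta)$, where $f$ is the entropy of the intervention. Put $m=2\theta-1$ and
$$W_m(x)=\prod_k(1+m_kx_k),\qquad F(m)=\mathbb E[c(X)W_m(X)],\qquad I(m)=K\log2-f(\theta).$$
Up to a known constant, the optimal value $Q(\theta^*)$ is
$$V=V(c):=Q(\theta^*)-\lambda K\log 2=\max_{m\in[-1,1]^K}\{F(m)-\lambda I(m)\}\in[0,1].$$
We write $|\cdot|$ for the Euclidean norm. The expansion $I(m)=\sum_k\sum_{j\ge1}m_k^{2j}/(2j(2j-1))$ gives
$$\tfrac12|m|^2\le I(m)\le\tfrac12|m|^2+\sum_km_k^4.\tag{1.1}$$
Hence every maximizer $m^*$ has $|m^*|\le\rho:=\sqrt{2/\lambda}$.

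Our object is the minimax risk
$$\mathcal R=\inf_{\hat V}\sup_c\mathbb E_c|\hat V-V(c)|.$$
Throughout, $\lambda>0$ is fixed, $n=n(K)$, and $K\to\infty$. Constants $C$ never depend on $n$, $K$ or the unknown $c$. Define
$$\psi_1(t)=d_{TV}(Z+t,Z),\qquad \psi_2(t)=d_{TV}(|Z+t|,|Z|),$$
$$\Delta_i=\max_{t\ge0}\{\psi_i(t)-\lambda t^2/2\},\qquad\lambda_*=\sqrt{2/(\pi e)}\approx0.484.$$
We prove the following.

- **Nearly as many units as factors.** If $n=o(K)$ and $\log n/\log K\to1$, then $\mathcal R\to\Delta_2/2$ (Theorems 1.2 and 2.4). This limit is zero if and only if $\lambda\ge\lambda_*$.
- **Few units.** If $n/\log K\to\infty$ and $n=o(\sqrt K)$, then $\mathcal R\to\Delta_1/2>0$ (the same theorems).
- **Polynomially fewer units.** If $\lambda>\lambda_*$ and $n=K^\gamma$ with $\gamma\in(0,1)$ fixed, every limit point of $\mathcal R$ lies between $e^{-C/(1-\gamma)}$ and $Ce^{-1/(C(1-\gamma))}$ (Theorems 3.1 and 3.2). The lower bound holds for every $\lambda$.

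In [Cha26], consistency is proved when $K2^K=o(n)$, and an exponential lower bound is given for estimating $\theta^*$ without the penalty. For $Q(\theta^*)$, that paper proposes fitting $\hat\theta$ on one part of the data and evaluating it on the other. Our results show how far the sample size requirement can be lowered for the value. When $\lambda\ge\lambda_*$, it falls below the size needed to find a nearly optimal $\hat\theta$ (Section 3.3).

Jerzak, Chandra and Hazra [JCH25] give delta-method inference for such values under a correctly specified outcome model. Estimation of an optimal value with fewer samples than dimensions is known for explained variance [Dic14, KV18] and for linear contextual bandits [KVB19, LKP+23]. The closest work is that of Kong and Valiant [KV18]. They obtain the sample size exponent $1-\Theta(1/\log(1/\varepsilon))$ at accuracy $\varepsilon$ in linear regression with an unknown, well-conditioned covariance. These works concern linear models or best linear fits. Here $c$ has $2^K$ free parameters and $Q$ need not be concave. Other borrowed ideas are credited where they are used.

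### 1.1 The critical penalty

**Lemma 1.1.** *(a) For each $t\ge0$ there is $b\in[0,1]$ with $\psi_2(t)=\mathbb E(e^{tZ-t^2/2}-1-btZ)_+$.*

*(b) $\Delta_2=0$ if and only if $\lambda\ge\lambda_*$.*

*Proof.* We may take $t>0$. Let $G_r(t)=\mathbb P(|Z+t|>r)$. The density ratio of $|Z+t|$ to $|Z|$ is $e^{-t^2/2}\cosh(tz)$. Hence $\psi_2(t)=\max_r\{G_r(t)-G_r(0)\}$, and the maximizing $r>0$ solves $\cosh(tr)=e^{t^2/2}$.

For this $r$, set $b=\tanh(tr)/(tr)$. The strictly convex function $z\mapsto e^{tz-t^2/2}-1-btz$ vanishes at $\pm r$, so it is positive exactly on $\{|z|>r\}$. The linear term integrates to zero over this set, which proves (a).

For every $r$ we have $G_r'(0)=0$ and
$$G_r''(t)=\mathbb E[(Z^2-1)1\{|Z+t|>r\}]\le\mathbb E(Z^2-1)_+=\lambda_*,$$
with equality at $r=1$, $t=0$. Thus $\psi_2(t)\le\lambda_*t^2/2$, and $\psi_2(t)/t^2\to\lambda_*/2$ as $t\to0$. This proves (b). ∎

### 1.2 Curse of dimensionality: A hidden direction

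We use three standard facts. First, suppose two priors on $c$ make $V$ equal to constants $V_0$ and $V_1$, and give the data laws $\mathbb M_0$ and $\mathbb M_1$. Le Cam's argument gives
$$\mathcal R\ge\tfrac12|V_1-V_0|\,(1-d_{TV}(\mathbb M_0,\mathbb M_1)).\tag{1.2}$$
With $\chi^2=\chi^2(\mathbb M_1\|\mathbb M_0)$, one has $d_{TV}\le\sqrt{\chi^2}$ and $1-d_{TV}\ge1/(2+2\chi^2)$; see [Tsy09, Chapter 2].

Second, let $g$ be a fixed bounded function with four bounded derivatives and orthonormal Hermite coefficients $g_j$. For $v,v'\in\{\pm1\}^\ell$ and $r=\langle v,v'\rangle/\ell$,
$$\mathrm{Cov}\Big(g\big(\langle v,X\rangle/\sqrt\ell\big),\,g\big(\langle v',X\rangle/\sqrt\ell\big)\Big)=\sum_{j\ge1}g_j^2r^j+O(1/\ell),\tag{1.3}$$
and both means equal $\mathbb Eg(Z)+O(1/\ell)$. To see this, replace the coordinates of $X$ by Gaussians one at a time. Three moments match, so each replacement costs $O(\ell^{-2})$.

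Third, if $v,v'$ are independent and uniform, then
$$\mathbb Ee^{yr}\le e^{y^2/(2\ell)}\quad(y\in\mathbb R),\qquad\mathbb Ee^{y\ell r^2}\le(1-2y)^{-1/2}\quad(0\le y<1/2).\tag{1.4}$$

The next proof uses the fact that an even function of a random direction is hard to detect, which is familiar from phase retrieval [MM19].

**Theorem 1.2.** *(a) If $n=o(\sqrt K)$, then $\liminf\mathcal R\ge\Delta_1/2$.*

*(b) If $n=o(K)$, then $\liminf\mathcal R\ge\Delta_2/2$.*

*(c) If $\lambda<\lambda_*$ and $\limsup n/K<1/2$, then $\liminf\mathcal R>0$.*

*Proof.* Take $g$ as above with values in $(0,1)$. Let $c_v(x)=g(\langle v,x\rangle/\sqrt K)$, with $v$ uniform on $\{\pm1\}^K$. By symmetry, neither $\mu=\mathbb Ec_v(X)$ nor $V_1=V(c_v)$ depends on $v$. We compare this prior with the constant $c\equiv\mu$, for which $V_0=\mu$. Choosing $m=tv/\sqrt K$ and applying the central limit theorem gives
$$V_1-V_0\ge\mathbb Eg(Z+t)-\mathbb Eg(Z)-\lambda t^2/2+o(1).$$
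By smoothing indicator functions, the limit on the right can be brought arbitrarily close to $\Delta_1$. With $g$ even, it can be brought arbitrarily close to $\Delta_2$.

Since $\sum_{j\ge1}g_j^2\le\mathbb Eg(Z)(1-\mathbb Eg(Z))$, equation (1.3) yields
$$1+\chi^2=\mathbb E_{v,v'}\Big(1+\frac{\mathrm{Cov}(c_v,c_{v'})}{\mu(1-\mu)}\Big)^n\le e^{Cn/K}\,\mathbb Ee^{nbr+nr^2}$$
for some $b\in[0,1]$, with $b=0$ when $g$ is even. By Cauchy–Schwarz and (1.4), the right side tends to $1$ when $n=o(\sqrt K)$. For even $g$ it is at most $e^{Cn/K}(1-2n/K)^{-1/2}$. This tends to $1$ in case (b) and stays bounded in case (c). Now apply (1.2) and Lemma 1.1(b). ∎

## 2 Weighting estimator and its derivatives

We now show that the constants in Theorem 1.2(a) and (b) are exact. We regard $F$ and $W$ as polynomials on $\mathbb C^K$, and write $D^p$ for the $p$-th derivative.

**Lemma 2.1.** *There are weights $\omega_k\ge0$, depending only on $c$, with $\sum_k\omega_k^2\le1$, such that for $z\in\mathbb C^K$ with $|z|\le r$,*
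$$\|D^pW_z[v_1,\dots,v_p]\|_{L^2}\le C_{p,r}\prod_i|v_i|,\qquad\|D^pF(z)\|_{HS}\le C_{p,r},$$
$$|\partial_kF(z)|+|\nabla\partial_kF(z)|\le C_r\,\omega_k.$$

*Proof.* We have $\|W_z\|_{L^2}^2=\prod_k(1+|z_k|^2)\le e^{|z|^2}$. Cauchy's estimates give the first bound.

Write $F(z)=\sum_{B\subseteq[K]}\beta_B\prod_{k\in B}z_k$, where the $\beta_B$ are the Walsh coefficients of $c$. Then $\sum_B\beta_B^2\le1$ and $\sum_{B\ne\emptyset}\beta_B^2\le1/4$. For $A\subseteq[K]$, Cauchy–Schwarz gives
$$|\partial_AF(z)|^2\le2^{|A|}e^{2r^2}\sum_{B\supseteq A}2^{-|B|}\beta_B^2.$$
Each $B$ has $2^{|B|}$ subsets, so summing over $|A|=p$ proves the second bound. Summing over $A\ni k$ with $|A|\le2$ proves the third, with $\omega_k^2=\sum_{B\ni k}|B|2^{-|B|}\beta_B^2$. Finally, $\sum_k\omega_k^2\le1$ because $j^22^{-j}\le9/8$ for all $j\ge1$. ∎

Let $J_\tau=\{k:\omega_k>\tau\}$, so that $|J_\tau|\le\tau^{-2}$. A maximizer lies in the interior of the cube and satisfies $m_k^*=\tanh(\partial_kF(m^*)/\lambda)$. Therefore
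$$|m_k^*|\le C\tau\qquad(k\notin J_\tau).\tag{2.1}$$

The next lemma bounds the gain from a move that is spread over many factors.

**Lemma 2.2.** *For all $\varepsilon,r>0$ there is $\eta\in(0,1/2]$ with the following property, for every $K$ and $c$. If $m\in[-1,1]^K$, $|w|\le r$, and $|m_k|,|w_k|\le\eta$ on the support of $w$, then*
$$F(m+w)-F(m)\le\psi_1(|w|)+\varepsilon,\tag{2.2}$$
$$F(m+w)-F(m)\le\psi_2(|w|)+|\langle\nabla F(m),w\rangle|+\varepsilon,\tag{2.3}$$
$$|D^2F(m)[w,w]|\le\lambda_*|w|^2+\varepsilon.\tag{2.4}$$
*Also, $|\langle\nabla F(m),w\rangle|\le|w|$ whenever $m\in[-1,1]^K$ and $|m_k|\le1/2$ on the support of $w$.*

*Proof.* Let $\mathbb E_m$ denote expectation under the intervention $m$. For $k$ in the support of $w$, put $\xi_k=X_k/(1+m_kX_k)$. These variables are independent and centred, with variances $1/(1-m_k^2)$. Set
$$S=\sum_kw_k\xi_k,\qquad\Lambda=\prod_k(1+w_k\xi_k),\qquad U=S^2-\sum_kw_k^2\xi_k^2.$$
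Since $W_{m+w}=W_m\Lambda$,
$$F(m+w)=\mathbb E_m[c\Lambda],\qquad\langle\nabla F(m),w\rangle=\mathbb E_m[cS],\qquad D^2F(m)[w,w]=\mathbb E_m[cU].$$
The last assertion follows from $|\mathbb E_m[(c-\frac12)S]|\le\frac12(\mathbb E_mS^2)^{1/2}$.

Suppose one of (2.2)–(2.4) fails along a sequence with $\eta\to0$. Pass to a subsequence on which $|w|\to t$. Then $\sum_kw_k^2\xi_k^2=t^2+o(1)$ and $\log\Lambda=S-t^2/2+o(1)$, uniformly in $X$. Lindeberg's theorem gives
$$(S,\Lambda,U)\stackrel d\to\big(tZ,\ e^{tZ-t^2/2},\ t^2(Z^2-1)\big).$$
All three variables have bounded second moments, so they are uniformly integrable.

For $b\in[0,1]$, the bound $0\le c\le1$ gives
$$F(m+w)-F(m)\le\mathbb E_m(\Lambda-1-bS)_++b|\langle\nabla F(m),w\rangle|.$$
The expectation tends to $\psi_1(t)$ if $b=0$, and to $\psi_2(t)$ if $b$ is taken from Lemma 1.1. Also $\mathbb E_mU=0$, so $|\mathbb E_m[cU]|\le\mathbb E_mU_+\to\lambda_*t^2$. Since $\psi_1$ and $\psi_2$ are continuous, each case gives a contradiction. ∎

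### 2.1 Tree estimators

Fix $J\subseteq[K]$ and $a\in\mathbb R^K$ with $|a|\le\rho$. Let $P$ be the projection that sets the coordinates in $J$ to zero. We define tree vectors and tree scalars recursively. If $p\ge0$ and $v_1,\dots,v_p$ are tree vectors of orders $j_1,\dots,j_p$, then

- $PD^p\nabla F(a)[v_1,\dots,v_p]$ is a *tree vector* of order $1+\sum_ij_i$;
- its coordinates, and the number $D^pF(a)[v_1,\dots,v_p]$, are *tree scalars* of the same order.

The inner product of this tree vector with another tree vector $v'$ is the tree scalar $D^{p+1}F(a)[v_1,\dots,v_p,v']$.

These objects are Butcher's elementary differentials [But63]. We estimate them by giving each occurrence of $F$ its own batch of data. This extends the path statistics of [KV18]; Koltchinskii and Li [KL23] use similar splitting in Taylor expansions.

**Lemma 2.3.** *Fix $d\ge1$ and suppose $n/(K^{1-1/d}\log K)\to\infty$. For any prespecified family of $K^{O(1)}$ pairs $(J,a)$, all tree scalars of order at most $d$ can be estimated with maximal error $o_p(1)$, uniformly in $c$.*

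*Proof.* A batch of $N$ units gives the weighting estimator $\tilde F(z)=N^{-1}\sum_iY_iW_z(X_i)$. It is unbiased, and Lemma 2.1 gives
$$\mathrm{Var}\,D^p\tilde F(a)[v_1,\dots,v_p]\le\frac CN\prod_i|v_i|^2\tag{2.5}$$
for deterministic $v_i$. In a tree vector $v$ of order $j$, replace the $j$ occurrences of $F$ by independent copies of $\tilde F$. By multilinearity, the result $\hat v$ is unbiased. With $\nu=\max(1,K/N)$, we claim that
$$\|\mathrm{Cov}\,\hat v\|_{op}\le C\nu^{j-1}/N,\qquad\mathbb E|\hat v|^2\le C\nu^j.$$
The second bound follows from the first by taking a trace, since $|v|\le C$.

We prove the first by induction. For a unit vector $e$,
$$\langle\hat v,e\rangle=D^{p+1}\tilde F(a)[\hat v_1,\dots,\hat v_p,Pe].$$
Condition on the $\hat v_i$. By (2.5), the expected conditional variance is at most $CN^{-1}\prod_i\mathbb E|\hat v_i|^2\le C\nu^{j-1}/N$.

Now write $\hat v_i=v_i+\zeta_i$. The centred conditional mean is a sum, over nonempty $A\subseteq[p]$, of terms $\langle B_A,\bigotimes_{i\in A}\zeta_i\rangle$. Here $B_A$ is deterministic, and $\|B_A\|_{HS}\le C$ by Lemma 2.1. The $\zeta_i$ are independent and centred, so each term has second moment at most
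$$C\prod_{i\in A}\|\mathrm{Cov}\,\hat v_i\|_{op}\le C\nu^{j-1}/N.$$
This proves the claim. Omitting $Pe$ gives the same variance bound for the remaining tree scalars.

Finally, split the data into $\lceil C_0\log K\rceil$ groups of $d$ equal batches. The hypothesis gives $\nu^{d-1}/N\to0$. Take the median of the group estimates. For large $C_0$, Chebyshev's and Hoeffding's inequalities allow a union bound over the $K^{O(1)}$ scalars. ∎

### 2.2 Inference on $Q(\theta^*)$

A *$\tau$-anchor* is a pair $(J,a)$ such that $|J|\le\tau^{-2}$, the vector $a$ is supported on $J$, its entries lie in $\tau^2\mathbb Z\cap(-1,1)$, and $|a|\le\rho$. For fixed $\tau$ there are $K^{O(1)}$ anchors.

Fix a maximizer $m^*$. The *correct* $\tau$-anchor has $J=J_\tau$, with $a$ obtained by rounding $m^*$ towards zero on $J$. It satisfies
$$|a+Pm^*-m^*|\le\tau,\qquad I(m^*)\ge I(a)+\tfrac12|Pm^*|^2.\tag{2.6}$$

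Our estimator considers short sequences of gradient steps from each anchor and estimates the value at each endpoint. We show that some endpoint is within nearly $\Delta_2$ of optimal. It is found by an energy argument of the kind used in weak regularity lemmas [FK99].

**Theorem 2.4.** *(a) If $n/\log K\to\infty$, then $\limsup\mathcal R\le\Delta_1/2$.*

*(b) If $\liminf\log n/\log K\ge1$, then $\limsup\mathcal R\le\Delta_2/2$.*

*Proof.* We start with (b). Let $L\ge2\rho$ bound $|\nabla F|$ on the ball of radius $3\rho$, uniformly in $K$ and $c$. Fix $\varepsilon>0$, and put $\kappa=\varepsilon/L^2$ and $h=\lceil\rho^2/(\kappa\varepsilon)\rceil$.

A *path* consists of a $\tau$-anchor and at most $h$ moves. It starts from $u=0$, and each move is one of the four maps
$$u\mapsto u\pm\kappa P\nabla F(a+u),\qquad u\mapsto u\pm\kappa u.$$
There are $K^{O(1)}$ paths. A path with endpoint $u$ has *score*
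$$q=F(a+u)-\lambda I(a)-\tfrac\lambda2|u|^2.$$
By Lemma 2.1, all endpoints satisfy $|u|\le M$, where $M$ depends only on $\lambda$ and $\varepsilon$. Choose $\eta\le\min(\varepsilon,1/3)$ so small that $9\lambda\eta^2M^2\le\varepsilon$ and Lemma 2.2 applies with $\varepsilon$ and $r=\rho$. The constant $\tau\le\varepsilon$ is chosen in Step 3.

*Step 1: scores can be estimated.* Replace $F$ by $sF$ in the moves and in the score, where $s\in\mathbb C$. This gives polynomials $u(s)$ and $q(s)$, with $u(0)=0$ and $q(0)=-\lambda I(a)$.

Apply Taylor's formula at $a$ and induct on the moves. The coefficient of $s^j$ in $u(s)$ is then a linear combination of tree vectors of order $j$. For $j\ge1$, the coefficient of $s^j$ in $q(s)$ is a linear combination of tree scalars of order $j$. These combinations depend only on $\lambda$, $\kappa$ and the sequence of moves.

By Lemma 2.1, $|u(s)|$ and $|q(s)|$ are at most $C$ on $|s|\le2$. Their coefficients of degree $j$ are therefore at most $C2^{-j}$. Truncate at a large fixed degree $d$ and apply Lemma 2.3. We obtain estimates such that, with probability tending to one uniformly in $c$,
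$$|\hat q-q|\le\eta\quad\text{and}\quad|\hat u-u|_\infty\le\eta\qquad\text{for all paths}.$$
We work on this event. Retain the paths with $|\hat u|_\infty\le2\eta$, and let $\hat V_0$ be the largest $\hat q$ among them.

*Step 2: no retained score is too large.* A retained path has $|u|_\infty\le3\eta$. The supports of $a$ and $u$ are disjoint, so $a+u\in[-1,1]^K$. By (1.1), $q\le V+9\lambda\eta^2M^2$. Hence $\hat V_0\le V+2\varepsilon$.

*Step 3: some retained score is large.* Start from the correct anchor, and put $w=Pm^*-u$. Initially $|w|\le\rho$. As long as $|w|\le\rho$, both vectors $g=u$ and $g=P\nabla F(a+u)$ have norm at most $L$. If one of them satisfies $|\langle g,w\rangle|>\varepsilon$, make the corresponding move with the sign of $\langle g,w\rangle$. This lowers $|w|^2$ by more than $2\kappa\varepsilon-\kappa^2L^2=\kappa\varepsilon$. So after at most $h$ moves,
$$|w|\le\rho,\qquad|\langle u,w\rangle|\le\varepsilon,\qquad|\langle\nabla F(a+u),w\rangle|\le\varepsilon.$$

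Since $J=J_\tau$, every projected gradient used has entries at most $C\tau$ in absolute value. Thus $|u|_\infty\le C(1+\kappa)^h\tau$. Using (2.1), we fix $\tau$, depending only on $\lambda$ and $\varepsilon$, so that $|u|_\infty\le\eta$ and $|w|_\infty\le\eta$. This path is retained. By (2.6) and (2.3),
$$\begin{aligned}V&\le F(a+u+w)+L\tau-\lambda I(a)-\tfrac\lambda2|u+w|^2\\&\le q+\psi_2(|w|)-\tfrac\lambda2|w|^2+(L+2+\lambda)\varepsilon\\&\le q+\Delta_2+(L+2+\lambda)\varepsilon.\end{aligned}$$

Together, Steps 2 and 3 give
$$V-\Delta_2-(L+3+\lambda)\varepsilon\le\hat V_0\le V+2\varepsilon.$$
The estimator $\hat V_0+\Delta_2/2$, truncated to $[0,1]$, therefore has limiting risk at most $\Delta_2/2+(L+3+\lambda)\varepsilon$. Letting $\varepsilon\to0$ proves (b).

For (a), use only paths with no moves. Their scores involve only $F(a)$, so Lemma 2.3 applies with $d=1$. In Step 3, take $u=0$ and use (2.2) in place of (2.3). ∎

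Theorems 1.2 and 2.4 give the two exact limits stated in Section 1. The exponent in the number $K^{O(1)}$ of paths depends on $\lambda$ and $\varepsilon$, and we make no claim that the estimator is practical.

## 3 High dimension

It remains to see whether the condition on $n$ in Theorem 2.4(b) can be weakened when the penalty is large. We now consider sample sizes near $K^\gamma$, with $\gamma\in(0,1)$ fixed.

### 3.1 A chain of hidden directions

**Theorem 3.1.** *For every $\lambda>0$ there is $C=C(\lambda)$ such that, for each $\gamma\in(0,1)$, the condition $n\le K^\gamma$ implies $\liminf\mathcal R\ge e^{-C/(1-\gamma)}$.*

*Proof.* Let $h\ge1$ be the least integer with $d:=2^{h+1}-1>1/(1-\gamma)$. Then $2^h\le2/(1-\gamma)$. Take $h$ disjoint blocks of $\ell=\lfloor K/h\rfloor$ factors, and put $\alpha=n/\ell$. We have $\alpha\to0$ and $\ell\alpha^d\to0$.

Draw $v_1,\dots,v_h$ independently and uniformly from $\{\pm1\}^\ell$. Let $z_j=\langle v_j,x^{(j)}\rangle/\sqrt\ell$, where $x^{(j)}$ is block $j$ of $x$. For $1\le j\le h$, define
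$$A_j=\sin z_j,\qquad B_j=\tfrac12(\mathbb E\cos z_j-\cos z_j),$$
and set $B_0=A_{h+1}=1$. With $\phi_j=B_{j-1}A_j$ and $p_j=2^{-j}\min(1,\lambda)$, the two priors are
$$c^\sigma_v=\frac12+\frac12\sum_{j=1}^hp_j\phi_j+\frac\sigma2p_{h+1}\phi_{h+1},\qquad\sigma\in\{0,1\}.$$
By symmetry, $V_\sigma=V(c_v^\sigma)$ does not depend on $v$.

*Step 1: the values are separated.* Put $y_j=\langle v_j,m^{(j)}\rangle/\sqrt\ell$. Uniformly for bounded $|m|$,
$$\mathbb E_me^{\mathrm iz_j}=\prod_k\big(\cos\ell^{-1/2}+\mathrm i\,v_{jk}m_k^{(j)}\sin\ell^{-1/2}\big)=e^{-1/2+\mathrm iy_j}+o(1).$$
Also $I(m)\ge|y|^2/2$, with asymptotic equality when $m^{(j)}=y_jv_j/\sqrt\ell$ and $m$ vanishes off the blocks. Hence $V_\sigma\to\frac12+\max_{y\in\mathbb R^h}\Phi_\sigma(y)$, where
$$\Phi_\sigma(y)=\sum_{j=1}^h\pi_js_{j-1}\sin y_j+\sigma\pi_{h+1}s_h-\frac\lambda2|y|^2.$$
Here $s_0=1$ and $s_j=1-\cos y_j$. Each ratio $\pi_j/p_j$ is one of $e^{-1/2}/2$, $e^{-1}/4$ and $e^{-1/2}/4$, so it lies in $[1/11,1/3]$.

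A maximizer $y$ of $\Phi_0$ satisfies
$$\lambda y_j=\pi_js_{j-1}\cos y_j+\pi_{j+1}\sin y_j\sin y_{j+1},\qquad y_{h+1}:=0.$$
This first gives $|y_j|\le p_j/\lambda\le1/2$. It then gives $2\lambda|y_j|\ge\frac34\pi_js_{j-1}$. Since $s_j\ge y_j^2/3$, we obtain
$$\log(1/s_j)\le2\log(1/s_{j-1})+C(\lambda)\,j.$$
Thus $s_h\ge e^{-C(\lambda)2^h}$. Evaluating $\Phi_1$ at this $y$ shows that
$$\lim(V_1-V_0)\ge\pi_{h+1}s_h\ge e^{-C(\lambda)2^h}.$$

*Step 2: a more informative experiment.* Given $v$, let $\mathcal D_1,\dots,\mathcal D_{h+1}$ be independent data sets of $n$ units each, with mean outcome $(1+\phi_j)/2$ in $\mathcal D_j$. Under $\sigma=0$, replace $\mathcal D_{h+1}$ by pure noise, meaning mean outcome $1/2$.

These data sets can simulate the original experiment by a rule that does not depend on $\sigma$. Unit $i$ is copied from $\mathcal D_j$ with probability $p_j$, and is fresh pure noise otherwise. By (1.2), it suffices to prove $\chi^2\to0$ for the larger experiment.

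Let $\mathbb E_j$ denote expectation over $\mathcal D_1,\dots,\mathcal D_j$ and over two independent draws $v,v'$ from the posterior given these data. Put $r_j=\langle v_j,v_j'\rangle/\ell$ for $1\le j\le h$, and $r_0=r_{h+1}=1$.

Fix $j$. Let $\Lambda_v$ be the likelihood ratio of mean outcome $(1+\phi_j)/2$ against pure noise for $\mathcal D_j$. Write $\mathbb E_*$ for expectation when $\mathcal D_j$ is pure noise. By (1.3),
$$\mathbb E_*[\Lambda_v\Lambda_{v'}]=\big(1+\mathbb E[\phi_j^v(X)\phi_j^{v'}(X)]\big)^n\le\exp\big(nr_{j-1}^2|r_j|+C\alpha\big).\tag{3.1}$$
Let $\Pi$ average over $v,v'$ under the posterior given the first $j-1$ data sets. For $j\le h$ and $H=H(v,v')\ge0$, Bayes' formula and two applications of Cauchy–Schwarz give
$$\mathbb E_jH=\mathbb E\,\mathbb E_*\frac{\Pi[\Lambda_v\Lambda_{v'}H]}{\Pi[\Lambda_v]}\le\mathbb E\,\mathbb E_*\sqrt{\Pi[\Lambda_v\Lambda_{v'}H^2]}\le\Big(\mathbb E_{j-1}\big[H^2\,\mathbb E_*[\Lambda_v\Lambda_{v'}]\big]\Big)^{1/2}.\tag{3.2}$$

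*Step 3: the overlaps decay along the chain.* Put $b_j=\log\mathbb E_je^{\ell r_j^2/8}$, so that $b_0=\ell/8$. Under $\mathbb E_{j-1}$, the variable $r_j$ is an average of independent signs and is independent of $r_{j-1}$. Moreover,
$$nr_{j-1}^2|r_j|\le\ell r_j^2/8+2\alpha^2\ell r_{j-1}^4.$$
Hence (3.1), (3.2) and (1.4) with $y=3/8$ give
$$e^{2b_j}\le2e^{C\alpha}\,\mathbb E_{j-1}\exp(2\alpha^2\ell r_{j-1}^4).$$

Let $G=(\ell r_{j-1}^2/8-b_{j-1})_+$. Then $G\le\ell/8$ and $\mathbb E_{j-1}e^G\le2$. Also
$$2\alpha^2\ell r_{j-1}^4\le256\alpha^2(b_{j-1}^2+G^2)/\ell\le256\alpha^2b_{j-1}^2/\ell+32\alpha^2G.$$
For small $\alpha$ it follows that $b_j\le1+128\alpha^2b_{j-1}^2/\ell$. By induction,
$$b_j\le C_j\big(1+\ell\alpha^{2^{j+1}-2}\big).\tag{3.3}$$

Finally, (3.1) with $j=h+1$ and Jensen's inequality give
$$1+\chi^2\le e^{C\alpha}\,\mathbb E_he^{nr_h^2}\le e^{C\alpha+8\alpha b_h}.$$
This tends to $1$, because $\alpha b_h\le C_h(\alpha+\ell\alpha^d)\to0$. ∎

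### 3.2 An upper bound above the critical penalty

For $\lambda>\lambda_*$, the dependence on $\gamma$ in Theorem 3.1 is correct up to the constants. The proof approximates an analytic function from its Taylor coefficients at the origin, as in Barvinok's interpolation method [Bar16].

**Theorem 3.2.** *For every $\lambda>\lambda_*$ there is $C=C(\lambda)$ such that, for each $\gamma\in(0,1)$, the condition $n\ge K^\gamma$ implies $\limsup\mathcal R\le Ce^{-1/(C(1-\gamma))}$.*

*Proof.* Constants in this proof depend only on $\lambda$. Let $J\supseteq J_\tau$, and let $a\in[-1,1]^K$ be supported on $J$ with $|a|\le\rho$. Define
$$\mathcal C=\{u\in\mathbb R^K:Pu=u,\ |u|\le\max(\rho,1/\lambda),\ |u|_\infty\le\eta\},\qquad\Psi(u)=P\nabla F(a+u)/\lambda.$$

*Step 1: contraction.* Let $u\in\mathcal C$, and let $w=Pw$ be a real unit vector. Write $w=w'+w''$, where $w''$ keeps the entries larger than $\eta$ in absolute value. Then $\sum_k|w_k''|\le1/\eta$, so Lemma 2.1 gives $|\nabla^2F(a+u)w''|\le C\tau/\eta$.

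Apply (2.4) to $w'$. Choosing first $\eta$ and then $\tau_0\le1$ small, we find $\varrho<1$ such that
$$|D^2F(a+u)[w,w]|\le\varrho\lambda\qquad\text{whenever }\tau\le\tau_0.$$
Lemmas 2.1 and 2.2 also give $|\Psi(u)|_\infty\le C\tau$ and $|\Psi(u)|\le1/\lambda$. After decreasing $\tau_0$, the map $\Psi$ is a $\varrho$-contraction of $\mathcal C$, and $Pm^*\in\mathcal C$ by (2.1). The fixed point of $\Psi$ has entries at most $C\tau$ in absolute value. By concavity, it attains
$$H(J,a):=\max_{u\in\mathcal C}\{F(a+u)-\tfrac\lambda2|u|^2\}.$$

*Step 2: approximation by tree scalars.* Let $\mathcal C_\delta$ be the convex set of complex vectors $u=Pu$ within distance $\delta$ of $\mathcal C$. Third derivatives of $F$ are bounded. So for small $\delta$, the map $\Psi$ is $\varrho'$-Lipschitz on $\mathcal C_\delta$ for some $\varrho'<1$.

Let $\Omega\subset\mathbb C$ be the open $\delta'$-neighbourhood of $[0,1]$. Suppose $s$ is within $\delta'$ of $s_0\in[0,1]$, and $u$ is within $\delta$ of $u_0\in\mathcal C$. Then
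$$|s\Psi(u)-s_0\Psi(u_0)|\le\varrho'\delta+C\delta',\qquad s_0\Psi(u_0)\in\mathcal C.$$
For small $\delta'$, the maps $s\Psi$ with $s\in\Omega$ are therefore uniform contractions of $\mathcal C_\delta$. The fixed point $u(s)$ is a uniform limit of polynomial iterates, so it is holomorphic. Consequently
$$q(s)=sF(a+u(s))-\tfrac\lambda2\sum_ku_k(s)^2$$
is holomorphic and bounded by $C$ on $\Omega$, with $q(1)=H(J,a)$. Solving $u(s)=s\Psi(u(s))$ in powers of $s$ shows that the $j$-th Taylor coefficient of $q$ at $0$ is a fixed linear combination of tree scalars of order $j$.

Let $\varphi$ map the unit disc conformally onto $\Omega$ with $\varphi(0)=0$, and put $\zeta=\varphi^{-1}(1)$. Let $H_d(J,a)$ be the real part of the degree-$d$ Taylor polynomial of $q\circ\varphi$, evaluated at $\zeta$. Cauchy's estimates give
$$|H_d(J,a)-H(J,a)|\le C|\zeta|^d.$$
The quantity $H_d$ is a fixed linear combination of tree scalars of order at most $d$. The same formula defines $H_d(J,a)$ when $J$ does not contain $J_{\tau_0}$, although the error bound may then fail.

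*Step 3: the unknown set $J_\tau$.* Let $d$ be the largest integer strictly below $1/(1-\gamma)$, so that Lemma 2.3 applies. Fix $\tau\le\tau_0$. That lemma estimates
$$V'=\max_{\tau^2\text{-anchors }(J,a)}\ \ \min_{|J'|\le\tau^{-2}}\ \big\{H_d(J\cup J',a)-\lambda I(a)\big\}$$
with error $o_p(1)$, uniformly in $c$.

For any anchor, the minimum may use $J'=J_\tau$. Steps 1 and 2, together with (1.1), then give $V'\le V+C\tau^2+C|\zeta|^d$.

Conversely, take the correct $\tau^2$-anchor. For any $J'$, the set $J\cup J'$ contains $J_{\tau^2}$, so Steps 1 and 2 apply to it. Let $u\in\mathcal C$ be $m^*$ with its coordinates in $J\cup J'$ set to zero. By (2.1) and (2.6),
$$|a+u-m^*|\le\tau^2+C\tau^2\sqrt{|J'|}\le C\tau,\qquad I(m^*)\ge I(a)+\tfrac12|u|^2.$$
Hence $V'\ge V-C\tau-C|\zeta|^d$.

Truncate the estimate of $V'$ to $[0,1]$, and let $K\to\infty$ and then $\tau\to0$. This gives $\limsup\mathcal R\le C|\zeta|^d$. The result follows because $|\zeta|<1$ and $d\ge1/(1-\gamma)-1$. ∎

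### 3.3 Consistency

**Corollary 3.3.** *If $\lambda\ge\lambda_*$, then $\mathcal R\to0$ if and only if $\liminf\log n/\log K\ge1$. If $0<\lambda<\lambda_*$, then $\mathcal R\to0$ requires $\liminf n/K\ge1/2$.*

*Proof.* Sufficiency follows from Theorem 2.4(b) and Lemma 1.1(b). The two necessity claims follow by applying Theorems 3.1 and 1.2(c) along subsequences. ∎

Two routine observations place these results in context.

First, $n/K\to\infty$ gives $\mathcal R\to0$ for every $\lambda$, so the obstruction for weak penalties ends at the linear scale. Choose $c':\{\pm1\}^K\to[0,1]$ to minimize the largest discrepancy $|n^{-1}\sum_iY_i1_E(X_i)-\mathbb E[c'1_E]|$ over half-spaces $E$. Half-spaces have VC dimension at most $K+1$. Hence $\delta=\sup_E|\mathbb E[(c-c')1_E]|$ has mean $O(\sqrt{K/n})$ by the VC bound [Ver18, Theorem 8.3.23]. For $m\in(-1,1)^K$ with $|m|\le\rho$, each set $\{W_m>y\}$ is a half-space of probability at most $e^{\rho^2}/y^2$. Integrating over $y$ gives $|V(c)-V(c')|\le C\sqrt\delta$.

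Second, when $n=o(K)$, no estimator finds a nearly optimal intervention for all $c$. Take $h=1$ and the data set $\mathcal D_1$ from the proof of Theorem 3.1, so that $c=(1+\sin z_1)/2$. By (3.3), $\mathbb E_1r_1^2\le8b_1/K\to0$. For any estimator $\hat m$, Cauchy–Schwarz applied to the posterior mean of $v_1v_1^\top$ gives
$$\mathbb E\big[\langle v_1,\hat m\rangle^21\{|\hat m|\le\rho\}\big]/K\le\rho^2(\mathbb E_1r_1^2)^{1/2}\to0.$$
Thus $F(\hat m)-\lambda I(\hat m)\le1/2+o_p(1)$, whereas $\lim V>1/2$. The quantity $Q(\hat\theta)$ targeted by sample splitting therefore stays a fixed distance below $Q(\theta^*)$. For $\lambda\ge\lambda_*$ and, for instance, $n=\lfloor K/\log K\rfloor$, Corollary 3.3 shows that $Q(\theta^*)$ can nevertheless be estimated consistently.

## References

[Bar16] A. Barvinok, *Combinatorics and Complexity of Partition Functions*, Springer, 2016.

[But63] J. C. Butcher, *Coefficients for the study of Runge–Kutta integration processes*, J. Austral. Math. Soc. 3 (1963).

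[Cha26] R. Chaudhuri, *Stochastic intervention*, arXiv preprint, April 2026.

[Dic14] L. H. Dicker, *Variance estimation in high-dimensional linear models*, Biometrika 101 (2014).

[FK99] A. Frieze and R. Kannan, *Quick approximation to matrices and applications*, Combinatorica 19 (1999).

[JCH25] C. T. Jerzak, P. Chandra and R. Hazra, *MiniMax learning of interpretable factored stochastic policies from conjoint data, with uncertainty quantification*, arXiv:2504.19043.

[KL23] V. Koltchinskii and M. Li, *Functional estimation in high-dimensional and infinite-dimensional models*, arXiv:2310.16129.

[KV18] W. Kong and G. Valiant, *Estimating learnability in the sublinear data regime*, arXiv:1805.01626.

[KVB19] W. Kong, G. Valiant and E. Brunskill, *Sublinear optimal policy value estimation in contextual bandits*, arXiv:1912.06111.

[LKP+23] J. N. Lee, W. Kong, A. Pacchiano, V. Muthukumar and E. Brunskill, *Estimating optimal policy value in general linear contextual bandits*, arXiv:2302.09451.

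[MM19] M. Mondelli and A. Montanari, *Fundamental limits of weak recovery with applications to phase retrieval*, Found. Comput. Math. 19 (2019).

[Tsy09] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[Ver18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
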